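# Batch size and exploration in the sample-based policy gradient primal-dual method for constrained Markov decision processes

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We ask what the batch size does in the sample-based Policy Gradient Primal-Dual (PG-PD) method when the initial distribution need not cover the state space. It decides whether the method explores. Over $T$ iterations, batches of order $\log T$ or more can leave every iterate infeasible. With constant batch size and stepsizes, the best rate attainable on all problems of depth $h\ge1$ is $T^{-1/(h+2)}$, up to logarithms. One change of batch size removes this barrier. We use one rollout per estimate for polylogarithmically many iterations and about $\log^2T$ afterwards. The expected optimality gap and constraint violation are then $\tilde O(1/T)$, and with high probability every late iterate maximizes the optimal Lagrangian exactly. This holds for any initial distribution, initial policy and number of constraints, provided that rewards are positive and the optimal multiplier is unique.**

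## I. Introduction

Ding, Zhang, Başar, and Jovanović [1] analyzed the PG-PD method for constrained Markov decision processes (CMDPs) [2]. It applies projected gradient ascent to the policy itself and projected descent to the multiplier. Its sample-based version multiplies independent estimates of the state distribution and the action values, each averaged over $K$ random-horizon rollouts. For an initial distribution $\rho>0$ and $K=\Theta(T)$, the rate in [1] is $T^{-1/4}$, which amounts to $O(\epsilon^{-8})$ rollouts for accuracy $\epsilon$.

In that analysis, $K$ only reduces variance. However, projection creates exact zeros in the policy, and a state that is never sampled is never updated. Without $\rho>0$, estimation errors may be the only way to reach such a state. It is therefore natural to ask whether accurate gradients can hurt, and how $K$ should be chosen.

*Our contribution:* We show that a short phase with $K=1$, followed by $K=\lceil\log^2T\rceil$, gives expected errors $\tilde O(1/T)$ without any condition on $\rho$. Thus $\tilde O(1/\epsilon)$ rollouts suffice for a uniformly drawn iterate to be $\epsilon$-optimal and $\epsilon$-feasible in expectation. If errors may not cancel across runs, $O(1/\epsilon^2)$ rollouts suffice. The second batch is large enough to suppress strictly suboptimal actions, yet small enough to keep exploring among tied ones. Ties matter because they occur whenever the optimal policy randomizes.

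We also determine what a constant batch can achieve. Convergence on all instances is possible if and only if $K=o(\log T)$, and the best exponent over problems of depth $h\ge1$ is $1/(h+2)$.

Our rates concern a fixed CMDP as $T$ grows. Unlike those in [1], our constants depend on action gaps and can be exponential in the problem size. We have not optimized the powers of $\log T$.

*Related work:* Global guarantees for unpreconditioned policy gradient typically assume coverage [1], [3]. Chain examples show why exact gradients need it [4], [5], and its removal is listed as an open direction in [6]. For CMDPs, variance reduction [7] and natural gradients [8] give $\tilde O(\epsilon^{-4})$ samples, and accelerated natural gradients give $\tilde O(\epsilon^{-2})$ [9]. Coverage can be avoided by changing the algorithm, through preconditioning [8], [10] or optimism [11]. Jiang and Ye [12] obtain an instance-dependent $\tilde O(1/\epsilon)$ bound in expectation with a linear programming method that samples every state-action pair. We know of no published bound of this order for a sample-based policy gradient method on CMDPs.

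Exploration of actions without an explicit mechanism is studied in [13], under state coverage, and in [14]. The view of batch growth as annealing appears in [15], and the logarithmic threshold recalls [16]. Finite identification of optimal actions by exact projected policy gradient is proved in [17]. We also use standard drift arguments [18] and the attraction of multipliers to a sharp dual minimum [19].

*Paper organization:* Section II states the problem. Section III analyzes the method with two batch sizes, and Section IV treats a constant batch. Section V concludes. The longer proofs are in the appendix.

## II. Constrained Markov Decision Processes

Consider finite state and action spaces $S$ and $A$, transition probabilities $P$, a discount $\gamma\in(0,1)$, and an initial distribution $\rho$. The reward $r$ and the utilities $g=(g_1,\dots,g_m)$ take values in $[0,1]$. A policy is a point $\theta\in\Delta_A^{|S|}$, with discounted values $V_r^\theta$ and $V_g^\theta$. The problem is

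$$J^\star:=\max_\theta\ V_r^\theta(\rho)\quad\text{subject to}\quad V_g^\theta(\rho)\ge b.\tag{1}$$

*Assumption 1 (Strict Feasibility):* For some $\xi>0$, one policy satisfies all constraints with slack at least $\xi$.

Write $V_\lambda^\theta,Q_\lambda^\theta$ for the value functions of the reward $r+\langle\lambda,g\rangle$, and $V_\lambda^\star,Q_\lambda^\star$ for their optimal versions. The dual function is $V_D(\lambda)=V_\lambda^\star(\rho)-\langle\lambda,b\rangle$. Strong duality holds [2], and every optimal multiplier has $\|\lambda^\star\|_1\le\bar\lambda/2$, where $\bar\lambda:=2/((1-\gamma)\xi)$. For $\lambda\in\Lambda:=[0,\bar\lambda]^m$, all values lie in $[0,v]$ with $v:=(1+m\bar\lambda)/(1-\gamma)$.

*Assumption 2 (Positive Reward and Unique Multiplier):* We have $r_{\min}:=\min_{s,a}r(s,a)>0$, and $\lambda^\star$ is unique.

Positivity can be arranged by replacing $r$ with $(1+r)/2$. Uniqueness holds whenever $b$ avoids finitely many hyperplanes, because the optimal multipliers are the negated supergradients of the piecewise affine concave map $b\mapsto J^\star$. Optimal policies need not be unique. Since $V_D$ is convex and piecewise affine, there is $c_0>0$ with

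$$V_D(\lambda)-J^\star\ge c_0\|\lambda-\lambda^\star\|\quad\text{for }\lambda\in\Lambda.\tag{2}$$

We discard states that no policy reaches from $\operatorname{supp}\rho$. The *depth* $h$ is the least integer such that every state can be reached from $\operatorname{supp}\rho$ in at most $h$ transitions of positive probability.

Let $Q^\star:=Q^\star_{\lambda^\star}$ and $A^\star(s):=\arg\max_aQ^\star(s,a)$. Let $\Delta^\star$ be the smallest positive value of $\max_{a'}Q^\star(s,a')-Q^\star(s,a)$, or $1$ if there is none. Let $S^\star$ be the set of states reachable from $\operatorname{supp}\rho$ using only actions in $A^\star$, and let $h^\star$ be its depth using those actions. Both depths are below $|S|$, and both vanish if $\rho>0$.

We use the performance difference identity [4]. With $P^\theta$ the transition matrix under $\theta$,

$$V_\lambda^\theta-V_\lambda^\pi=(I-\gamma P^\theta)^{-1}B,\qquad B(s):=\langle Q_\lambda^\pi(s,\cdot),\theta(\cdot|s)-\pi(\cdot|s)\rangle.\tag{3}$$

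In particular, values are Lipschitz in the policy, as they are in $\lambda$.

## III. Algorithm and Convergence

We specify the method in Section III-A, state its rate in Section III-B, and prove it in Section III-C.

### A. Sample-Based PG-PD Method

We use the standard random-horizon estimators. A rollout of the current policy $\theta_t$ has an independent length $H\ge1$ with $\mathbb P(H>k)=\gamma^k$. Its undiscounted return is an unbiased estimate of the discounted value. If it starts from $\rho$, its last state follows the discounted state distribution $d_t$.

Iteration $t$ forms the following from rollouts that are independent given the past:

- $\hat d_t$, the empirical distribution of the last states of $K_t$ rollouts from $\rho$;
- $\hat Q_t(s,a)$, the average of $K_t$ returns from $(s,a)$, with mean $Q_t(s,a):=Q^{\theta_t}_{\lambda_t}(s,a)$;
- $\hat V_t$, the average of $K_t$ utility returns from $\rho$.

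With $\eta:=\eta_1/(1-\gamma)$ and $\alpha_t(s):=\eta\,\hat d_t(s)$, the update of [1] is

$$\theta_{t+1}(\cdot|s)=\mathcal P_{\Delta_A}\big(\theta_t(\cdot|s)+\alpha_t(s)\hat Q_t(s,\cdot)\big),\qquad \lambda_{t+1}=\mathcal P_\Lambda\big(\lambda_t-\eta_2(\hat V_t-b)\big).\tag{4}$$

Action values are needed only at sampled states.

We record one property of the projection. Let $p\in\Delta_A$, $\emptyset\ne U\subseteq A$ and $\delta\ge0$. If $w(a)\ge w(a')+\delta$ for all $a\in U$ and $a'\notin U$, then $p^+=\mathcal P_{\Delta_A}(p+w)$ satisfies

$$p^+(U)\ge\min\{1,\ p(U)+\delta/2\}.\tag{5}$$

Indeed, $p^+(a)=[p(a)+w(a)-\nu]_+$ for some $\nu$. If $\min_Uw-\nu\ge\delta/2$, each coordinate in $U$ gains at least $\delta/2$. Otherwise, each coordinate outside $U$ loses at least $\delta/2$ or becomes zero.

### B. Convergence and Optimality

Define

$$\mathrm{Gap}=\frac1T\sum_{t<T}\big(J^\star-V_r^{\theta_t}(\rho)\big),\qquad \mathrm{Vio}=\frac1T\sum_{t<T}\big(b-V_g^{\theta_t}(\rho)\big),$$

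$$\mathcal E_T=[\mathbb E\,\mathrm{Gap}]_++\sum_i[\mathbb E\,\mathrm{Vio}_i]_+,\qquad \bar{\mathcal E}_T=\mathbb E\Big(|\mathrm{Gap}|+\sum_i[\mathrm{Vio}_i]_+\Big).$$

Thus $\mathcal E_T$ measures the expected performance of a uniformly drawn iterate, while $\bar{\mathcal E}_T$ allows no cancellation across runs.

Throughout, $\ell:=\lceil\log^2T\rceil$. The positive constants $c,C$ may change from line to line. They, and the meaning of "large $T$", depend only on the CMDP, on $\xi$, and on the integer $D$ below.

*Theorem 1 (Two Batch Sizes):* Let Assumptions 1 and 2 hold. Fix $D\ge\max\{h,h^\star\}$, for example $D=|S|-1$. Set

$$\eta=\ell^{-7},\qquad \eta_2=\ell^{-10D-18},\qquad T_0=2\ell^{10D+20}.$$

Use $K_t=1$ for $t<T_0$ and $K_t=\ell$ afterwards. For large $T$, any $\theta_0$, and any $\lambda_0\in\Lambda$,

$$\mathcal E_T\le\frac{C\,\ell^{10D+20}}{T},\qquad \bar{\mathcal E}_T\le\frac{C}{\sqrt{\ell T}}.$$

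Moreover, with probability at least $1-T^{-2}$, every $\theta_t$ with $2T_0\le t<T$ maximizes $V^\theta_{\lambda^\star}(\rho)$.

The method uses $O(\ell T)$ rollouts, which gives the sample complexities in Section I. By strong duality,

$$\mathrm{Gap}+\langle\lambda^\star,\mathrm{Vio}\rangle=\frac1T\sum_{t<T}R_t,\qquad R_t:=V^\star_{\lambda^\star}(\rho)-V^{\theta_t}_{\lambda^\star}(\rho)\ge0.\tag{6}$$

Hence $\mathcal E_T\ge cR_0/T$, and the first bound is optimal up to logarithms whenever $R_0>0$.

### C. Exploration by Sampling Noise

To cover Section IV as well, we allow a first batch size $K\le\ell$, any $D\ge h$, and stepsizes with

$$\eta\le\ell^{-7},\qquad \eta_2\le e^{-C_1(K-1)}\,\ell^{-8}\,(\eta/\ell^3)^{D+1}.\tag{7}$$

The constant $C_1\ge0$ is fixed in Appendix A. Put

$$W=\lfloor\ell^{-6}/\eta_2\rfloor,\qquad n=\ell^2W,\qquad T_0=\lceil2\ell^2/\eta_2\rceil,\qquad e_t=\|\lambda_t-\lambda^\star\|.$$

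Theorem 1 is the case $K=1$ with equalities in (7).

A *window* consists of $W$ consecutive iterations. A state $s$ is *served* in a time interval if $\sum_t\alpha_t(s)\ge\ell^3$ over that interval. A nonempty set $U\subseteq A$ *leads* at $(s,t)$ if $Q_t(s,a)\ge Q_t(s,a')+\ell^{-2}$ for all $a\in U$ and $a'\notin U$.

*Lemma 2 (Effects of Noise):* For large $T$, there is an event $\Omega$ of probability at least $1-T^{-2}$ on which the following hold up to time $T$.

(i) $\|\hat Q_t(s,\cdot)\|\le\ell$ and $\|\hat V_t-b\|\le\ell$. If $K_t=\ell$, then $\|\hat Q_t-Q_t\|_\infty\le\Delta^\star/8$.

(ii) If $U$ leads at $s$ throughout $[t_0,t_1)$, then $\theta_{t_1}(U|s)\ge\theta_{t_0}(U|s)-\eta\ell^5$. If $s$ is also served in that interval, then $\theta_{t_1}(U|s)\ge1-\eta\ell^5$.

(iii) Every state is served in every window with batch size $K$.

(iv) If $D\ge h^\star$, every state of $S^\star$ is served in every window throughout which $K_t=\ell$ and $\|Q_t-Q^\star\|_\infty\le\ell^{-1/2}$.

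See Appendix A for the proof. Lemmas 3–5 hold on $\Omega$, for large $T$ and times up to $T$. Note that $\eta\ell^5\le\ell^{-2}$. By (i), the multiplier moves at most $\ell^{-2}$ in $2n$ iterations.

The next lemma places no upper bound on how much more often one state is updated than another. It is proved in Appendix B.

*Lemma 3 (Policy Tracking):* Let $S'\subseteq S$ be closed under some optimal policy for the multiplier $\lambda_{t_0}$. Suppose that, during $[t_0,t_0+n)$, only states of $S'$ are updated and each of them is served in every window. Then, at $t=t_0+n$,

$$V^\star_{\lambda_t}(s)-V^{\theta_t}_{\lambda_t}(s)\le4/\ell\quad\text{for all }s\in S'.$$

*Lemma 4 (Multiplier Confinement):* Let $C_0=6/c_0$. If $V^\star_{\lambda_t}(\rho)-V^{\theta_t}_{\lambda_t}(\rho)\le4/\ell$ throughout $[t_0,t_1)$, then

$$e_{t_1}\le\max\{e_{t_0},C_0/\ell\}+\ell^{-2}.$$

If also $t_1-t_0\ge\ell^2/\eta_2$, then $e_{t_1}\le C_0/\ell+\ell^{-2}$.

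The proof is in Appendix C.

*Lemma 5 (First Phase):* If $t_1\ge T_0$ and $K_t=K$ for all $t<t_1$, then

$$e_{t_1}\le C_0/\ell+\ell^{-2},\qquad \theta_{t_1}(A^\star(s)|s)\ge1-\eta\ell^5\quad\text{for all }s.$$

*Proof:* By Lemma 2(iii), Lemma 3 applies with $S'=S$ at all times in $[n,t_1]$. Since $t_1-W-n\ge\ell^2/\eta_2$, Lemma 4 gives $e_t\le C_0/\ell+\ell^{-2}$ on $[t_1-W,t_1]$. On this interval $\|Q_t-Q^\star\|_\infty\le C/\ell$, so $A^\star(s)$ leads at every $s$. Now apply Lemma 2(ii) and (iii). ∎

*Lemma 6 (Gap and Violation):* Suppose that the batch size is $K'$ from time $2T_0$ on. Suppose also that, on $\Omega$, we have $e_t\le(C_0+1)/\ell$ and $R_t\le\epsilon_0$ for $2T_0\le t<T$. Then, for large $T$,

$$\mathcal E_T\le\epsilon_0+\frac{CT_0}{T},\qquad \bar{\mathcal E}_T\le\epsilon_0+\frac{CT_0}{T}+\frac{C}{\sqrt{K'T}}.$$

*Proof:* We may assume $2T_0<T$. The martingale sum $\Xi=\sum_{2T_0\le t<T}(\hat V_t-V_g^{\theta_t}(\rho))$ has mean zero and $\mathbb E\|\Xi\|^2\le CT/K'$.

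On $\Omega$ and for $t\ge2T_0$, the upper bounds of $\Lambda$ are inactive, so $\lambda_{t+1,i}\ge\lambda_{t,i}+\eta_2(b_i-\hat V_{t,i})$. Equality holds if $\lambda_i^\star>0$. Summing and using $1/\eta_2\le T_0$ gives $T\,\mathrm{Vio}_i-\Xi_i\le CT_0$, and the same bound holds in absolute value if $\lambda^\star_i>0$. By (6),

$$|T\,\mathrm{Gap}+\langle\lambda^\star,\Xi\rangle|\le\epsilon_0T+CT_0.$$

Now take expectations. Off $\Omega$, Gap and Vio are bounded. Also $\|\mathbb E[\Xi\mathbf 1_\Omega]\|=\|\mathbb E[\Xi\mathbf 1_{\Omega^c}]\|\le C$ by Cauchy–Schwarz, and $\mathbb E\|\Xi\|\le C\sqrt{T/K'}$. ∎

*Proof of Theorem 1:* Work on $\Omega$. Let $\tau$ be the first $t\ge T_0$ with $e_t>(C_0+1)/\ell$, capped at $T$.

We first show that optimal actions are identified. Suppose that $T_0\le t<\tau$ and $\theta_t(A^\star(s)|s)\ge1-\eta\ell^5$ for all $s$, as Lemma 5 ensures at $t=T_0$. By (3),

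$$\|Q_t-Q^\star\|_\infty\le C/\ell\le\min\{\ell^{-1/2},\Delta^\star/8\}.$$

By Lemma 2(i), $\hat Q_t$ separates $A^\star(s)$ from its complement by at least $\Delta^\star/2$. Hence (5) gives

$$\theta_{t+1}(A^\star(s)|s)\ge\min\{1,\ \theta_t(A^\star(s)|s)+\alpha_t(s)\Delta^\star/4\}.$$

By induction, both displays hold throughout $[T_0,\tau)$. Lemma 2(iv) then yields

$$\theta_t(A^\star(s)|s)=1\quad\text{for }s\in S^\star\text{ and }T_0+W\le t\le\tau.\tag{8}$$

At these times, no state outside $S^\star$ is sampled, and $R_t=0$.

We next show that $\tau=T$. For $T_0\le t<\tau$, all optimal actions for $\lambda_t$ lie in $A^\star$, so $S^\star$ is closed under them. Lemma 3 with $S'=S^\star$ therefore verifies the hypothesis of Lemma 4 on $[T_0+W+n,\tau)$. During the preceding $W+n$ iterations the multiplier moves at most $\ell^{-2}$. Together with Lemma 5, this gives

$$e_\tau\le C_0/\ell+3\ell^{-2}<(C_0+1)/\ell.$$

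Thus $\tau=T$. The theorem follows from (8) and Lemma 6 with $\epsilon_0=0$ and $K'=\ell$. ∎

## IV. Constant Batch Size

We now hold $K$, $\eta_1$ and $\eta_2$ constant during a run, as in [1]. They may depend on $T$.

### A. Attainable Rate

*Theorem 7 (Upper Bound):* Let Assumptions 1 and 2 hold, let $K\le\ell$, and let (7) hold with $D=h$. For large $T$,

$$\mathcal E_T\le C\Big(\eta\ell^5+\frac{\ell^2}{\eta_2T}\Big).$$

*Proof:* By Lemma 5 and (3), Lemma 6 applies with $\epsilon_0=C\eta\ell^5$. ∎

Taking $K=1$, $\eta=T^{-1/(h+2)}$ and the largest $\eta_2$ allowed by (7) gives $\mathcal E_T=\tilde O(T^{-1/(h+2)})$. For any $K=o(\log T)$, taking $\eta=\ell^{-7}$ and $\eta_2=T^{-1/2}$ gives $\mathcal E_T\to0$ on every instance satisfying the assumptions.

### B. Matching Lower Bounds

Both conclusions are sharp, even under the initialization required in [1].

*Theorem 8 (Lower Bounds):* Fix $\gamma\in(0,1)$, $h\ge1$ and $\kappa>0$. There is a CMDP of depth $h$, with $h+3$ states, two actions and one constraint, that satisfies Assumptions 1 and 2 and has the following properties. Start from $\lambda_0=0$ and the unconstrained optimal policy. For all $T\ge2$ and all constant $K,\eta_1,\eta_2$:

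(a) If $K\ge\kappa\log T$, then with probability at least $1-C/T$, all $T$ iterates violate the constraint by at least $\gamma^h/5$.

(b) $\mathcal E_T\ge c\,T^{-1/(h+2)}$.

The proof is in Appendix D. In particular, the choice $K=\Theta(T)$ can fail on four states once $\rho>0$ is dropped.

## V. Conclusion

The batch size of sample-based PG-PD controls exploration as well as accuracy. With constant parameters these two roles conflict, and depth determines the convergence exponent. One increase of the batch size gives the rate $\tilde O(1/T)$, with depth appearing only in constants and logarithmic factors. Our results leave open the case of nonunique multipliers and the smallest possible powers of $\log T$.

## Appendix

### A. Proof of Lemma 2

*Concentration.* A return is at most $(1+m\bar\lambda)H$, so returns have uniformly exponential tails and second moments at most $2v^2$. By these tails and Bernstein's inequality, each assertion in (i) fails with probability at most $Ce^{-c\ell}$.

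Let $X_t$ be a linear combination of the errors in $\hat Q_t$ and $\hat V_t$, with bounded coefficients determined by the past. Given the past and $\hat d_t$, we have $\mathbb Ee^{zX_t}\le e^{Cz^2}$ for $|z|\le c$. Let $u_t$ be $1$ or $\hat d_t(s)$. Apply Markov's inequality to the exponential supermartingale with $z=u_t\ell^{-3}$. On any fixed interval, except with probability $e^{-\ell}$,

$$\sum u_tX_t\le C\ell^{-3}\sum u_t+\ell^4.\tag{9}$$

An indicator $Y_t$ with conditional mean $\bar Y_t$ satisfies $\mathbb Ee^{-Y_t}\le e^{-\bar Y_t/2}$ and $\mathbb Ee^{Y_t}\le e^{2\bar Y_t}$, given the past. Hence, except with probability $2e^{-\ell}$,

$$\sum Y_t\ge\tfrac12\sum\bar Y_t-\ell,\qquad \sum\bar Y_t\ge\tfrac12\sum Y_t-\ell.\tag{10}$$

Let $\Omega$ be the event that (i) holds and that (9) and (10) hold on all intervals, for all sequences used below and in Appendix C. There are $O(T^3)$ conditions, so $\mathbb P(\Omega^c)\le CT^3e^{-c\ell}\le T^{-2}$.

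*Part (ii).* Fix $s$, $U\ne A$, $t_0$, and a level $u\in\{\theta_{t_0}(U|s),1\}$. For $t\ge t_0$, let $p'_t$ be the point of $\{p\in\Delta_A:p(U)\ge u\}$ nearest to $\theta_t(\cdot|s)$. Write $p'_t-\theta_t(\cdot|s)=y_tw_t$, where $y_t$ is the distance and $w_t$ is a unit vector, or zero if $y_t=0$.

Suppose $y_t>0$. Then $w_t\ge0$ on $U$ and $w_t\le0$ off $U$, since otherwise a small transfer of mass within one of these two sets would reduce the distance. The entries of $w_t$ sum to zero and $\|w_t\|_1\ge1$. So $\langle Q_t(s,\cdot),w_t\rangle\ge\ell^{-2}/2$ whenever $U$ leads.

Put $\alpha_t=\alpha_t(s)$ and $X_t=\langle Q_t(s,\cdot)-\hat Q_t(s,\cdot),w_t\rangle$. Nonexpansiveness of the projection gives

$$y_{t+1}^2\le y_t^2-2\alpha_ty_t\langle\hat Q_t(s,\cdot),w_t\rangle+\alpha_t^2\ell^2.$$

Since $y_{t+1}-y_t\le(y_{t+1}^2-y_t^2)/(2y_t)$,

$$y_{t+1}\le y_t-\frac{\alpha_t}{2\ell^2}+\alpha_tX_t+\frac{\alpha_t^2\ell^2}{2y_t}.$$

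If $y_t\ge4\eta\ell^4$ throughout $[t',t_1)\subseteq[t_0,t_1)$, then (9) yields

$$y_{t_1}\le y_{t'}-\frac1{4\ell^2}\sum_{t'\le t<t_1}\alpha_t+\eta\ell^4.\tag{11}$$

Some $t\in[t_0,t_1]$ has $y_t<4\eta\ell^4$. For $u=\theta_{t_0}(U|s)$, this holds at $t_0$. For $u=1$ and $s$ served, it follows from (11) because $y_{t_0}\le\sqrt2$. Take the last such time. One step increases $y_t$ by at most $\eta\ell$, so (11) gives $y_{t_1}\le6\eta\ell^4$. Finally, $u-\theta_{t_1}(U|s)\le\sqrt{|A|}\,y_{t_1}\le\eta\ell^5$.

*Parts (iii) and (iv).* Say that action $a$ *wins* at $s$ if $\hat Q_t(s,a)\ge\hat Q_t(s,a')+\ell^{-1/2}$ for all $a'\ne a$. We bound the conditional probability of winning from below by a number $q$.

For (iii), let $a$ be arbitrary. It wins if all its rollouts have length at least $(v+1)/r_{\min}$ and all rollouts of the other actions at $s$ have length one. So we may take $q=e^{-C_2K}$ for a constant $C_2$. We set $C_1=hC_2$.

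For (iv), let $a\in A^\star(s)$, so that $Q_t(s,a)\ge Q_t(s,a')-2\ell^{-1/2}$. By Chebyshev's inequality, each $a'\neq a$ satisfies $\hat Q_t(s,a')\le Q_t(s,a')+2v\ell^{-1/2}$ with probability at least $1/2$. A single return exceeds $v+1$ with probability at least $c$, so its variance is at least $c$. Its third moment is bounded. The Berry–Esseen theorem therefore gives, for large $T$,

$$\mathbb P\big(\hat Q_t(s,a)\ge Q_t(s,a)+(2v+3)\ell^{-1/2}\big)\ge c.$$

By independence, we may take $q=c$.

Now fix a window. Let $I_t(s)=\mathbf 1\{\hat d_t(s)>0\}$. Its conditional mean $p_t(s)$ satisfies $d_t(s)\le p_t(s)\le\ell d_t(s)$. Put $N(s)=\sum_tp_t(s)$. For an action $a$ as above, define

$$O_t=\mathbf 1\{\theta_t(a|s)\ge\eta\ell^{-3/2}/2\}.$$

If $s$ is sampled and $a$ wins, then $O_{t+1}=1$ by (5). Since $\hat d_t$ and $\hat Q_t$ are independent, $I_t(s)O_{t+1}$ has conditional mean at least $qp_t(s)$. Moreover, $O_t$ changes only when $s$ is sampled, so $\sum I_t(s)O_t\ge\sum I_t(s)O_{t+1}-1$. Two applications of (10) give

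$$\sum p_t(s)O_t\ge\frac q4N(s)-2\ell.$$

If $P(s'|s,a)>0$, then

$$p_t(s')\ge\gamma P(s'|s,a)\,\theta_t(a|s)\,d_t(s)\ge c\eta\ell^{-5/2}p_t(s)O_t.$$

Hence $N(s')\ge q\eta\ell^{-3}N(s)-1$ for large $T$.

On $\operatorname{supp}\rho$ we have $N(s)\ge cW$. Iterate along a path of length $j$, where $j\le h$ in (iii) and $j\le h^\star$ in (iv). By (7), its endpoint satisfies

$$N(s)\ge c\,(q\eta\ell^{-3})^jW-j\ge c\,\ell^5/\eta.$$

By (10), $\sum_t\alpha_t(s)\ge(\eta/\ell)(N(s)/2-\ell)\ge\ell^3$. ∎

### B. Proof of Lemma 3

Let $\mu=\lambda_{t_0}$ and $\Phi_t=\sum_{s\in S'}\big(V_\mu^\star(s)-V_\mu^{\theta_t}(s)\big)$. From any time $t'\in[t_0,t_0+n)$ with $\Phi_{t'}\ge1/\ell$, we construct an *epoch*. The idea is to find a scale at which each difference of action values is either negligible or keeps its sign.

Put $\pi=\theta_{t'}$, $Q=Q_\mu^\pi$ and $G_t=V_\mu^{\theta_t}-V_\mu^\pi$. By (3) and the closure of $S'$, some $\bar s\in S'$ has

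$$\max_aQ(\bar s,a)-V_\mu^\pi(\bar s)\ge x_0:=\frac{1-\gamma}{|S|\ell}.$$

At each state, sort the actions by decreasing $Q$. Let $U_{s,i}$ contain the first $i$ actions, and let $\Gamma_{s,i}$ be the gap between the $i$th and $(i+1)$th values. Put $M=16|S||A|/(1-\gamma)$. There are fewer than $|S||A|$ gaps. So for some integer $0\le k<|S||A|$ and $x=x_0M^{-k}$, no gap lies in $(x/M,x]$. Note that $c/\ell\le x\le1/\ell$.

The epoch ends at the first time $t''$ with $\|G_{t''}\|_\infty>x/8$, capped at $t_0+n$. Before it ends, $\|Q_t-Q\|_\infty\le x/8+C\ell^{-2}\le x/4$. Thus $U_{s,i}$ leads whenever $\Gamma_{s,i}>x$.

*Values barely decrease.* Summation by parts gives

$$B_t(s):=\langle Q(s,\cdot),\theta_t(\cdot|s)-\pi(\cdot|s)\rangle=\sum_i\Gamma_{s,i}\big(\theta_t(U_{s,i}|s)-\pi(U_{s,i}|s)\big).$$

Let $t\in[t',t'']$. A term with $\Gamma_{s,i}\le x/M$ is at least $-x/M$. By Lemma 2(ii), any other term is at least $-v\ell^{-2}\ge-x/M$. Therefore, by (3),

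$$G_t(s)\ge-\frac{x}{16|S|}\quad\text{for all }s.\tag{12}$$

In particular, $\Phi_t\le\Phi_{t'}+1/\ell$ throughout the epoch.

*The epoch lasts at most $W$ iterations.* The gaps at $\bar s$ sum to at least $x_0\ge x$, so they cannot all be at most $x/M$. Let $U$ be the set above the first gap exceeding $x$. Its actions have $Q$-values within $x/16$ of the maximum.

Suppose $t''>t'+W$. At $t=t'+W$, Lemma 2(ii) gives $\theta_t(U|\bar s)\ge1-\ell^{-2}$. Then $B_t(\bar s)\ge x_0-x/16-v\ell^{-2}\ge3x/4$. By (12),

$$G_t(\bar s)=B_t(\bar s)+\gamma(P^{\theta_t}G_t)(\bar s)>x/8,$$

which contradicts $t<t''$.

*A completed epoch makes progress.* Suppose $t''<t_0+n$. Outside $S'$ we have $B_{t''}=0$, and hence $|G_{t''}|\le\gamma\|G_{t''}\|_\infty$. So the maximum of $|G_{t''}|$ is attained in $S'$. By (12), that entry is positive, and

$$\Phi_{t''}\le\Phi_{t'}-x/8+x/16\le\Phi_{t'}-c/\ell.$$

Since $\Phi_{t_0}\le|S|v$, at most $C\ell$ epochs can follow one another. They last at most $C\ell W<n$ iterations in total, so $\Phi_t<1/\ell$ at some time in $[t_0,t_0+n]$.

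Take the last such time. One step changes $\Phi$ by at most $C\eta\ell\le1/\ell$. The rest of the interval is therefore covered by consecutive epochs, each starting with $\Phi\le2/\ell$. Thus $\Phi_{t_0+n}\le3/\ell$. Replacing $\mu$ by $\lambda_{t_0+n}$ costs at most $C\ell^{-2}\le1/\ell$. ∎

### C. Proof of Lemma 4

The Lagrangian at $(\theta_t,\lambda_t)$ is at least $V_D(\lambda_t)-4/\ell$, and at $(\theta_t,\lambda^\star)$ it is at most $J^\star$. By (2),

$$\langle\lambda_t-\lambda^\star,V_g^{\theta_t}(\rho)-b\rangle\ge c_0e_t-4/\ell.$$

Put $X_t=\langle\lambda_t-\lambda^\star,V_g^{\theta_t}(\rho)-\hat V_t\rangle$. If $e_t\ge C_0/\ell$, then (4) gives

$$e_{t+1}^2\le e_t^2-4\eta_2/\ell+2\eta_2X_t+\eta_2^2\ell^2.$$

Recall that $\eta_2\le\ell^{-18}$. If $e_t\ge C_0/\ell$ throughout $[t',t_1)\subseteq[t_0,t_1)$, then (9) yields

$$e_{t_1}^2\le e_{t'}^2-\eta_2(t_1-t')/\ell+2\eta_2\ell^4.\tag{13}$$

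Suppose $e_t<C_0/\ell$ at some time in $[t_0,t_1]$. One step moves the multiplier at most $\eta_2\ell$, so applying (13) after the last such time gives $e_{t_1}\le C_0/\ell+\ell^{-2}$.

Otherwise, (13) with $t'=t_0$ gives $e_{t_1}\le e_{t_0}+\ell^{-2}$. This case is impossible if $t_1-t_0\ge\ell^2/\eta_2$, because the right-hand side of (13) would be negative. ∎

### D. Proof of Theorem 8

*The instance.* We adapt the chain examples of [4], [5]. The states are $s_0,\dots,s_h$, a side state $s_+$, and a sink $s_\infty$. The distribution $\rho$ is uniform on $\{s_0,s_+,s_\infty\}$. Action 1 moves $s_j$ to $s_{j+1}$ for $j<h$. All other transitions lead to $s_\infty$.

| State | $r(s,0)$ | $r(s,1)$ | $g(s,0)$ | $g(s,1)$ |
|---|---|---|---|---|
| $s_j$, $j<h$ | $1-j/(2h)$ | $\delta$ | $0$ | $0$ |
| $s_h$ | $1/2$ | $\delta$ | $0$ | $1$ |
| $s_+$ | $1$ | $\delta$ | $0$ | $\gamma^h/4$ |
| $s_\infty$ | $2\delta$ | $\delta$ | $0$ | $0$ |

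The number $0<\delta\le\min\{(1-\gamma)/4,\,1/(4h)\}$ is chosen below. Set $b=3\gamma^h/8$ and $\xi=\gamma^h/24$, so that $\bar\lambda$ does not depend on $\delta$. Writing $x(s)=\theta(1|s)$,

$$V_g^\theta(\rho)=\frac{\gamma^h}{3}\Big(\prod_{j=0}^hx(s_j)+\frac{x(s_+)}4\Big).\tag{14}$$

The policy $x\equiv1$ has slack $\xi$, and the unconstrained optimum is $x\equiv0$.

Let $\theta^\circ$ have $x=1$ on the chain, $x(s_+)=1/2$ and $x(s_\infty)=0$. It meets the constraint with equality. At $\lambda^\circ=4(1-\delta)/\gamma^h$, the two actions at $s_+$ tie. From $s_0$, the policy $\theta^\circ$ earns at least $3$, and no trajectory completing the chain earns more than it does. Any other trajectory earns at most $1+2\delta/(1-\gamma)\le2$. Hence

$$V_{\lambda^\circ}^{\theta^\circ}(\rho)-V_{\lambda^\circ}^\theta(\rho)\ge\tfrac13\big(1-x(s_h)+\delta x(s_\infty)\big).\tag{15}$$

So $\theta^\circ$ is optimal. Its randomization at $s_+$ forces $\lambda^\star=\lambda^\circ$, and Assumption 2 holds.

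*Escape time.* Let $\bar\eta=\min\{1,\eta\}$, $\beta=1/(4h)$ and $\tau=\min\{t:x_t(s_h)>\delta\}$. We claim that, for each $J$ with $e^{-J}\le\beta/16$, a sufficiently small $\delta$ gives

$$\mathbb P(\tau\le k)\le Ck\,\bar\eta^{\,h+1}e^{-(J-1)K}\quad\text{for all }k,K,\eta_1,\eta_2.\tag{16}$$

Fix $j<h$ and $t<\tau$. A return from $(s_j,0)$ is at least $r(s_j,0)$. A return from $(s_j,1)$ is at most $r(s_j,0)-2\beta+Y$, where $Y=2\delta H+\bar\lambda\chi$ and $\chi$ indicates that the rollout takes action 1 at $s_h$. We have $\mathbb P(\chi=1)\le\delta$.

Put $p=(J+2)/\beta$. By Cauchy–Schwarz,

$$\mathbb Ee^{pY}\le\big(\mathbb Ee^{4p\delta H}\big)^{1/2}\big(1+\delta e^{2p\bar\lambda}\big)^{1/2},$$

and we choose $\delta$ so that this is at most $2$. Let $\bar Y$ be the batch average. On $\{\bar Y>\beta\}$ we have $(1+\bar Y)^2\le e^{2\bar Y}\le2e^{pK(\bar Y-\beta)}$. Therefore

$$K\,\mathbb E\big[(1+\bar Y)^2\mathbf 1\{\bar Y>\beta\}\big]\le2K(2e^{-p\beta})^K\le e^{-JK}.\tag{17}$$

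Write $x=x_t(s_j)$, $x^+=x_{t+1}(s_j)$ and $u=\hat d_t(s_j)$. The update adds $\eta u\big(\hat Q_t(s_j,1)-\hat Q_t(s_j,0)\big)/2$ to $x$ and clips to $[0,1]$. Let $f(x)=x^2+\bar\eta x$.

- If $\bar Y\le\beta$, then $x-x^+\ge\min\{x,\beta\bar\eta u/2\}$. So $f$ decreases by at least $\beta\bar\eta ux/2$.
- If $\bar Y>\beta$, then $x^+-x\le\bar\eta(1+\bar Y)\mathbf 1\{u>0\}$. Since $\mathbf 1\{u>0\}\le Ku$, $f$ increases by at most $2\bar\eta(x+\bar\eta)(1+\bar Y)^2Ku$.

By (17), conditionally on the past and on $u$,

$$\mathbb E[f(x^+)-f(x)]\le-\frac\beta8\bar\eta ux+2\bar\eta^2ue^{-JK}.$$

Sum over $t<\min\{\tau,k\}$, using $f\ge0$, $x_0(s_j)=0$ and $d_t(s_{j+1})=\gamma d_t(s_j)x_t(s_j)$. With $N_j=\mathbb E\sum_{t<\min\{\tau,k\}}d_t(s_j)$, we obtain

$$N_{j+1}\le\frac{16}{\beta}e^{-JK}\bar\eta N_j\le\bar\eta N_j.$$

As $N_0\le k$ and $h\ge1$, this gives $N_h\le Ck\bar\eta^he^{-JK}$.

One step increases $x_t(s_h)$ by at most $\bar\eta\big(1+\hat Q_t(s_h,1)\big)K\hat d_t(s_h)$. Hence $\delta\,\mathbb P(\tau\le k)\le(1+v)\bar\eta KN_h$, which proves (16).

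*Conclusion.* Put $\omega=\gamma^2(1-\gamma)/3$, and take $J$ large enough that also

$$J-1\ge\max\{2/\kappa,\ (h+1)\log(1/\omega)\}.$$

If $K\ge\kappa\log T$, then (16) gives $\mathbb P(\tau\le T)\le C/T$. Before $\tau$, (14) gives $V_g^{\theta_t}(\rho)\le\gamma^h/6\le b-\gamma^h/5$. This proves (a).

For (b), let $w=\bar\eta\omega^K$. By (16), $\mathbb P(\tau\le k)\le Ckw^{h+1}$, and so

$$\mathbb E\min\{\tau,T\}\ge c\min\{T,w^{-(h+1)}\}.$$

At every iteration, the following three events occur together with conditional probability at least $\omega^K$:

- $\hat d_t(s_\infty)=1$;
- all rollouts from $(s_\infty,0)$ have length one;
- all rollouts from $(s_\infty,1)$ have length at least three.

They imply $x_{t+1}(s_\infty)\ge\bar\eta\delta/2$. Thus $\mathbb Ex_t(s_\infty)\ge cw$ for all $t\ge1$. Combining (6) and (15),

$$\mathcal E_T\ge c\Big(w+\min\Big\{1,\frac1{Tw^{h+1}}\Big\}\Big)\ge c\,T^{-1/(h+2)}.\qquad∎$$
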